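# A SHORT PROOF OF THE CONVERGENCE RATES OF THE LOCAL LINEAR CONDITIONAL DENSITY AND MODE ESTIMATORS UNDER LEFT TRUNCATION

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the pointwise and uniform almost sure rates stated by Boudada and Leulmi for the local linear conditional density estimator with a functional regressor and a left-truncated response. The rate for the conditional mode follows. The main observation is that the rescaled Lynden-Bell weights are exact conditional probabilities, so that sums with these estimated weights satisfy Bernstein's inequality. We make explicit four conditions on which the original argument relies: a continuous truncation distribution function that is positive at the lower endpoint of the response, a tail condition on the response kernel, a non-degenerate local design and, for uniform results with a discontinuous kernel, a bound on the mass of thin shells. Examples show that the density theorems fail if any one of them is deleted.

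*Keywords:* functional regressors, left truncation, conditional mode, local linear estimator, Lynden-Bell weights, Bernstein's inequality

*Classification:* 62G07, 62G20, 62R10, 62N99

## 1. INTRODUCTION

The conditional density and its mode are standard tools for predicting a real response from a functional covariate. Their kernel estimators are studied in the monograph [7], and uniform rates under entropy conditions are given in [6]. The local linear method used here comes from [1]. It was applied to the conditional density in [3], and a recent treatment of dependent data is [12].

When the response is left-truncated, the observations are reweighted by the Lynden-Bell estimator $G_n$ of the truncation law $G$. This was done for kernel estimators in [10], and for the local linear conditional density and mode by Boudada and Leulmi [2].

The only earlier proof we know of the results of [2] is the original one. Since each weight depends on the whole sample, it passes through a pseudo-estimator built from $G$ and expands the double sums into products of single sums. Uniformity comes from a five-term decomposition. The return to $G_n$ uses rates from [17] and [9] for $G_n$ and for the estimated truncation probability.

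We avoid these steps. If $a$ is the lower endpoint of the response, the observations with truncation time at most $a$ form an untruncated sample. We show that a rescaled Lynden-Bell sum is *exactly* a conditional expectation of the ordinary sum over this subsample. By Jensen's inequality, it obeys the usual exponential bound for independent variables. It remains to solve a $2\times2$ linear system and take a union bound. No result on product-limit estimators or small ball moments is quoted, and the convergence obtained is almost complete.

Several ingredients are classical. The uniform law on observable permutations of truncated data, and their enumeration, are discussed in [4, 5]. Transferring exponential bounds by Jensen's inequality goes back to Hoeffding [11]. The matrix treatment of local polynomials [15, Section 1.6] and bracketing [16] are textbook methods, and the passage from density to mode follows [6]. Martingale and asymptotic representations of the Lynden-Bell estimator are in [13, 14], exponential inequalities under censoring are in [8], and [18] bounds risk sets by conditioning on the responses. We have not seen the identity of Lemma 3.3 used to obtain concentration.

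The density theorems of [2] are false under the printed hypotheses alone. We prove them, with the stated rates, after adding the four conditions mentioned in the abstract, labelled (A1)–(A4) below. For the mode we also correct the misprinted smoothness condition (U8).

Section 2 presents the estimator. Section 3 treats pointwise convergence, and Section 4 treats uniform convergence and the mode. Section 5 shows that none of (A1)–(A4) can be deleted. The lemmas are proved in the Appendix.

## 2. MODEL AND ESTIMATION

Let $(X,Y)$ take values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space, and let $f(y|x)$ be the conditional density of $Y$. The truncation variable $T$ is independent of $(X,Y)$ and has distribution function $G$. We write $\mathbb P,\mathbb E$ for this model and suppose that $\mu=\mathbb P(T\le Y)>0$. The observations $(X_i,Y_i,T_i)_{i\le n}$ are i.i.d. with law $\mathbf P=\mathbb P(\cdot\mid T\le Y)$, whose expectation is $\mathbf E$.

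Let $a$ be the lower endpoint of the law of $Y$. We assume:

**(A1)** $G$ is continuous and $G(a)>0$.

No condition on the upper endpoints is needed. Put
$$C_n(t)=\frac1n\sum_{i=1}^n1_{\{T_i\le t\le Y_i\}},\qquad G_n(y)=\prod_{j:\,T_j>y}\Big(1-\frac1{nC_n(T_j)}\Big).$$
Given kernels $K,H$, bandwidths $h_K,h_H$ and a function $\beta:\mathcal F^2\to\mathbb R$, define the following functions of $(X,Y)$:
$$K_x=K\Big(\frac{d(X,x)}{h_K}\Big),\quad \rho_x=\frac{\beta(X,x)}{h_K},\quad V_x=\binom1{\rho_x},\quad Z_y=\frac1{h_H}H\Big(\frac{y-Y}{h_H}\Big).$$
The estimator $f_n(y|x)$ of [2] is the intercept in the least squares regression of $Z_y$ on $V_x$ with weights $K_x/G_n(Y)$. It is set to $0$ if the design is singular. On a fixed compact interval $I$, let $\theta(x)$ and $\theta_n(x)$ be maximizers of $f(\cdot|x)$ and $f_n(\cdot|x)$.

A common positive factor in the weights does not change $f_n$. We therefore use
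$$w_i=\prod_{j:\,a<T_j\le Y_i}\Big(1-\frac1{nC_n(T_j)}\Big)\in[0,1],\qquad\text{which satisfy}\quad w_i\,G_n(Y_i)=G_n(a).$$
For a function $\varphi$ of $(X,Y)$, set
$$\nu_n(\varphi)=\frac1n\sum_{i=1}^nw_i\,\varphi(X_i,Y_i),\qquad \nu(\varphi)=\mathbf E\big(1_{\{T\le a\}}\varphi\big)=\frac{G(a)}\mu\,\mathbb E\varphi .$$
Both measures have mass at most $1$. Under $\nu$, the conditional density of $Y$ given $X$ is $f$. Since $\mathbf E\varphi=\mu^{-1}\mathbb E(G(Y)\varphi)$,
$$G(a)\,\mathbf E\varphi\le\nu(\varphi)\le\mathbf E\varphi\qquad(\varphi\ge0).\tag{1}$$
Whenever $\Gamma_n(x)=\nu_n(K_xV_xV_x')$ is invertible, the normal equations give
$$f_n(y|x)=e_1'\,\Gamma_n(x)^{-1}\nu_n(K_xV_xZ_y),\qquad e_1'=(1,0).\tag{2}$$

**Remark 2.1.** Suppose that all $G_n(Y_i)$ are positive and $\Gamma_n(x)$ is invertible. Then some $w_i$ is positive, so $G_n(a)>0$ and (2) is exactly the estimator of [2]. If some $G_n(Y_i)$ vanishes, the formula of [2] divides by zero, and we define $f_n$ with the weights $w_i$.

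Below, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. We write $U_n=O_{a.co.}(v_n)$ if $|U_n|\le Cv_n$ outside events whose probabilities are summable. By the Borel–Cantelli lemma, this implies $U_n=O_{a.s.}(v_n)$.

## 3. THE POINTWISE ALMOST SURE CONVERGENCE

Fix $x\in\mathcal F$. Let $B(x,r)$ be the closed ball of radius $r$, and put
$$\Phi_x(r_1,r_2)=\mathbf P(r_1\le d(X,x)\le r_2),\qquad \Phi_x(r)=\Phi_x(0,r),\qquad B_n=h_K^{b_1}+h_H^{b_2}.$$
We use the following hypotheses of [2].

**(H1)** $\Phi_x(r)>0$ for all $r>0$.

**(H2)** There are $b_1,b_2,C>0$ such that, for $y_1\in I$, $|y_2-y_1|\le h_H$ and $x_1,x_2\in B(x,h_K)$,
$$|f(y_1|x_1)-f(y_2|x_2)|\le C\big(d^{b_1}(x_1,x_2)+|y_1-y_2|^{b_2}\big).\tag{3}$$

**(H3)** There are $M_1,M_2>0$ with $M_1d(x',x)\le|\beta(x',x)|\le M_2d(x',x)$ for all $x'$.

**(H4)** $K$ is positive and differentiable on $[0,1]$, and vanishes on $(1,\infty)$.

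**(H5)** $H$ is a bounded Lipschitz probability density with $\int|t|^{b_2}H(t)\,dt<\infty$.

**(H6)** $h_K\to0$, $h_H\to0$ and $\ln n/(nh_H\Phi_x(h_K))\to0$.

**(H7)** For large $n$,
$$\Lambda_n(x):=\frac1{\Phi_x(h_K)}\int_0^1\Phi_x(zh_K,h_K)\,\big(z^2K(z)\big)'\,dz>0,$$
and, along $r=h_K$,
$$r\int_{B(x,r)}\beta(u,x)\,d\mathbf P_X(u)=o\Big(\int_{B(x,r)}\beta^2(u,x)\,d\mathbf P_X(u)\Big).\tag{4}$$

To include kernels such as the quadratic one, we also allow $K(1)=0$ in (H4). In that case (4) is required as $r\to0$, and not only along $h_K$. We add two conditions.

**(A2)** Either $H(t)=O(|t|^{-1-b_2})$ as $|t|\to\infty$, or (3) holds for all real $y_2$.

**(A3)** $\liminf_n\Lambda_n(x)>0$.

**Remark 3.1.** Conditions (A1)–(A3) are implicit in [2]. Its formula for $G_n$ is the one for untied data, and the proof of its Lemma 3.5 divides by $G(a)$. The proof of its Lemma 3.3 integrates (3) over the whole support of $H$. Its bound $Q(x)=O(1)$ implies (A3), which is printed in its uniform hypothesis (U6). Compactly supported and Gaussian kernels satisfy (A2).

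**Theorem 3.2** (cf. [2, Theorem 3.2]). Under (H1)–(H7) and (A1)–(A3),
$$\sup_{y\in I}|f_n(y|x)-f(y|x)|=O\big(h_K^{b_1}+h_H^{b_2}\big)+O_{a.co.}\left(\sqrt{\frac{\ln n}{nh_H\Phi_x(h_K)}}\right).$$

*Proof.* We use the lemmas stated below. All the randomness is contained in
$$D_n(x)=\frac1{\Phi_x(h_K)}\ \max_{k\in\{0,1,2\},\ l\in\{0,1\}}\ \sup_{y\in I}\big|(\nu_n-\nu)(K_x\rho_x^kZ_y^l)\big|.$$
By Lemma 3.4 ii), there is a constant $\delta>0$ such that the smallest eigenvalue of $\Gamma_n(x)$ is at least $c\,\Phi_x(h_K)$ whenever $D_n(x)\le\delta$. Since $\Gamma_n(x)e_1=\nu_n(K_xV_x)$, formula (2) then reads
$$f_n(y|x)-f(y|x)=e_1'\,\Gamma_n(x)^{-1}\,\nu_n\big(K_xV_x(Z_y-f(y|x))\big).$$
By Lemma 3.4 i), the last vector has norm at most $C\Phi_x(h_K)(B_n+D_n(x))$. Hence
$$D_n(x)\le\delta\quad\Longrightarrow\quad\sup_{y\in I}|f_n(y|x)-f(y|x)|\le C\big(B_n+D_n(x)\big).\tag{5}$$
Lemma 3.5 with $u=4\ln n$, together with (H6), finishes the proof. □

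**Lemma 3.3.** Assume (A1). Let $\mathcal G$ be the $\sigma$-algebra generated by the pairs $(X_i,Y_i)_{i\le n}$ and the order statistics of $T_1,\dots,T_n$. Then
$$w_i=\mathbf P(T_i\le a\mid\mathcal G).$$
Consequently, if $M,v,u>0$, $|\varphi|\le M$ and $\nu(\varphi^2)\le v$, then
$$\mathbf P\Big(|(\nu_n-\nu)(\varphi)|>2\sqrt{vu/n}+Mu/n\Big)\le2e^{-u}.\tag{6}$$

**Lemma 3.4.** Under the assumptions of Theorem 3.2:

i) Uniformly in $y\in I$, we have $f(y|x)\le C$ and $\big\|\nu\big(K_xV_x(Z_y-f(y|x))\big)\big\|\le C\Phi_x(h_K)B_n$.

ii) The smallest eigenvalue of $\nu(K_xV_xV_x')$ is at least $c\,\Phi_x(h_K)$.

**Lemma 3.5.** Under the same assumptions, for $1\le u\le nh_H\Phi_x(h_K)$,
$$\mathbf P\left(D_n(x)>C\sqrt{\frac u{nh_H\Phi_x(h_K)}}\right)\le Cn^2e^{-u}.$$

## 4. UNIFORM ALMOST SURE CONVERGENCE

Let $\mathcal S\subset\mathcal F$ be covered by balls $B(x_m,z_n)$, $m=1,\dots,d_n$, with centres in $\mathcal S$.

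### 4.1. Conditional density function estimator

We use the following hypotheses of [2], leaving out the parts we do not need.

**(U1)** There is a differentiable function $\Phi$, with $\Phi(0)=0$ and $\Phi'\le C$ near $0$, such that $0<c\,\Phi(r)\le\Phi_x(r)\le C\Phi(r)$ for all $x\in\mathcal S$ and $r=h_K$.

**(U2)** Inequality (3) holds for $y_1\in I$, $|y_2-y_1|\le h_H$, $x_1\in\mathcal S$ and $x_2\in B(x_1,h_K)$.

**(U3)** (H3) holds uniformly on $\mathcal S$, and $|\beta(x',x_1)-\beta(x',x_2)|\le Cd(x_1,x_2)$ for $x'\in\mathcal F$ and $x_1,x_2\in\mathcal S$.

**(U4)** $K$ satisfies (H4) and is Lipschitz on $[0,1]$.

**(U5)** $h_K\to0$, $h_H\to0$, $z_n=O(\ln n/n)$ and, for some $\gamma>0$ and $\alpha>1$,
$$\ln d_n<\frac{nh_H\Phi(h_K)}{\ln n}\ \text{ for large }n,\qquad\sum_nn^{3\gamma+1/2}d_n^{1-\alpha}<\infty.$$

**(U6)** $\inf_{x\in\mathcal S}\Lambda_n(x)\ge c$ for large $n$, and (4) holds uniformly on $\mathcal S$.

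As in the proofs of [2], the kernel $H$ still satisfies (H5). In the additional case $K(1)=0$, (U1) and (4) are required for all small radii. Our last condition is the following.

**(A4)** If $K(1)>0$, then $\sup_{x\in\mathcal S}\Phi_x(h_K-z_n,h_K+z_n)=O(\ln n/n)$.

**Remark 4.1.** The bound on the term $D_1^{p,l}$ in [2] treats $K$ as Lipschitz across the edge of its support. This amounts to $K(1)=0$, in which case (A4) is void. For a kernel with a jump, (A4) holds if the derivative bound in (U1) is imposed on the functions $\Phi_x$ themselves.

**Theorem 4.2** (cf. [2, Theorem 4.2]). Under (U1)–(U6), (H5), (A1), (A2) and (A4),
$$\sup_{x\in\mathcal S}\sup_{y\in I}|f_n(y|x)-f(y|x)|=O\big(h_K^{b_1}+h_H^{b_2}\big)+O_{a.co.}\left(\sqrt{\frac{\ln d_n}{nh_H\Phi(h_K)}}\right).$$

*Proof.* The proofs of Lemmas 3.4 and 3.5 use (3) only with $x_1=x$, and every bound they use is now uniform on $\mathcal S$. So these lemmas and (5) hold with constants independent of $x\in\mathcal S$. It suffices to combine (5) with the next lemma, whose rate tends to $0$ by (U5). □

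**Lemma 4.3.** Under the assumptions of Theorem 4.2,
$$\sup_{x\in\mathcal S}D_n(x)=O_{a.co.}\left(\sqrt{\frac{\ln d_n}{nh_H\Phi(h_K)}}\right).$$

### 4.2. Conditional mode estimator

**(U7)** For every $\epsilon>0$ there is $\varsigma>0$ such that, for every $\zeta:\mathcal S\to I$,
$$\sup_{x\in\mathcal S}|\theta(x)-\zeta(x)|\ge\epsilon\ \Longrightarrow\ \sup_{x\in\mathcal S}|f(\theta(x)|x)-f(\zeta(x)|x)|\ge\varsigma.$$

**(U8)** For some integer $j>1$, the derivatives $f^{(j)}(\cdot|x)$ exist and are uniformly continuous on $I$, uniformly in $x\in\mathcal S$. Moreover, $f^{(l)}(\theta(x)|x)=0$ for $1\le l<j$, and $|f^{(j)}(\theta(x)|x)|\ge c_0>0$.

In [2], (U8) is printed with $0\le l<j$ and without the absolute value, which no density satisfies. We have corrected this, and we read its uniform continuity as uniform in $x$.

**Theorem 4.4** (cf. [2, Theorem 4.6]). Under (U7), (U8) and the assumptions of Theorem 4.2,
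$$\sup_{x\in\mathcal S}|\theta_n(x)-\theta(x)|^j=O\big(h_K^{b_1}+h_H^{b_2}\big)+O_{a.co.}\left(\sqrt{\frac{\ln d_n}{nh_H\Phi(h_K)}}\right).$$

*Proof.* Let $\Delta_n$ be the supremum in Theorem 4.2. Since $\theta_n(x)$ maximizes $f_n(\cdot|x)$,
$$0\le f(\theta(x)|x)-f(\theta_n(x)|x)\le2\Delta_n .$$
Choose $\epsilon$ such that $|f^{(j)}(y|x)|\ge c_0/2$ for all $x\in\mathcal S$ and $y\in I$ with $|y-\theta(x)|\le\epsilon$. Take $\varsigma$ from (U7). If $2\Delta_n<\varsigma$, then $\sup_x|\theta_n(x)-\theta(x)|<\epsilon$, and Taylor's formula gives
$$\frac{c_0}{2\,j!}\,|\theta_n(x)-\theta(x)|^j\le2\Delta_n\qquad(x\in\mathcal S).$$
The result follows from Theorem 4.2. □

## 5. EXAMPLES

This section is not used in the proofs. Each example satisfies the printed hypotheses of the corresponding density theorem of [2], violates one of (A1)–(A4), and contradicts the conclusion.

Unless changed, the model is as follows.

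- $X$ is uniform on $[-1,1]\subset\mathbb R$, $x=0$ and $\beta(u,x)=u-x$.
- $Y$ is independent of $X$ with density $f(y)=(1-|y-1|)_+$, and $I=[0,2]$.
- $T$ is uniform on $[-1,0]$, so nothing is truncated.
- $K=1$ on $[0,1]$, $H(t)=(1-|t|)_+$, $h_K=h_H=n^{-1/4}$ and $b_1=b_2=1$.

The pointwise rate is then $n^{-1/4}\sqrt{\ln n}$.

**Example 1 (A1).** Take $G(t)=e^{1-1/t}$ on $(0,1]$, so that $G(a)=0$. Put $t_n=1/(2\ln n)$. Then $\mathbf P(\min_iY_i\le t_n)\le nG(t_n)/\mu\to0$. So, whatever the weights, $f_n(t_n/2\,|\,0)=0$ with probability tending to $1$. But $f(t_n/2)=1/(4\ln n)$.

If instead $T$ is uniform on $\{0,1\}$, then $G_n\to e^{-1/2}\ne G$ on $[0,1)$, while $G_n=G=1$ on $[1,2]$. The two halves of the sample get wrong relative weights, and $f_n$ is inconsistent.

**Example 2 (A2).** Take $f(y)=1/(4\sqrt y)$ on $(0,4]$ and $I=[1,2]$. For each $m\ge1$, add to $H$ a triangle centred at $2^m$, with height and half-width $\eta_m=2^{-m/2}/m$, and renormalize. Condition (H5) holds because $\sum2^m\eta_m^2<\infty$.

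Let $n=16^m$, so that $h_H=2^{-m}$. The event $|Y-1|\le1/2$ contributes $f(1)+O(h_H)$ to $\mathbf EZ_1$. The event $Y\le h_H\eta_m/2$ contributes at least $c\,\eta_m^{3/2}h_H^{-1/2}=c\,n^{-1/16}m^{-3/2}$. Since $f_n(1|0)=(1+O_{\mathbf P}(n^{-1/4}))\,\mathbf EZ_1$, the rate fails.

**Example 3 (A3).** Let $n_k=2^{4^k}$. Give $X$ atoms at $-1/n_k$ and $1/n_k^2$, with masses proportional to $n_k^{-3/2}$ and $n_k^{-1/2}$. Put $h_K=1/n_k$ for $n_k\le n<n_{k+1}$.

The left side of (4) vanishes, $\Lambda_n(0)>0$ and $nh_H\Phi_0(h_K)\ge cn^{1/4}$. For $n=n_k$, with probability tending to $1$, all observations in $B(0,h_K)$ equal $1/n_k^2$. The design is then singular and $f_n(\cdot|0)=0$.

**Example 4 (A4).** Let $\mathcal F$ consist of pairs $(u,\sigma)$, where $u$ is a null sequence and $\sigma=\pm1$. Put
$$d\big((u,\sigma),(u',\sigma')\big)=\|u-u'\|_\infty,\qquad \beta\big((u,\sigma),(u',\sigma')\big)=\sigma\|u-u'\|_\infty .$$
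Let $\mathcal S=\prod_{i\ge1}\{0,2^{-i}\}$, each point carrying the sign $+1$. Take three independent objects:

- a sequence $\xi$ uniform on $\mathcal S$;
- a uniform sign $\sigma$;
- a pair $(\kappa,J)$, where $\mathbf P(\kappa=k)=2^{-k}$ for $k\ge1$, and $J$ is uniform on $\{k+1,\dots,k+2^{30k}\}$ given $\kappa=k$.

Let $X=(U,\sigma)$, where $U$ is $\xi$ with its $J$th coordinate replaced by $-2^{-\kappa}$. For $s\in\mathcal S$,
$$d(X,s)=\max\big(\|\xi-s\|_\infty,\ 2^{-\kappa}+s_J\big),\qquad0\le s_J\le2^{-\kappa-1}.$$
Thus $\Phi_s(r)\asymp r^2$ for all small $r$, uniformly in $s$. This gives (U1) and the first part of (U6), and the random sign gives (4). Take $h_K=h_H=2^{-k}$ with $k=\lceil(\log_2n)/8\rceil$, and take $z_n=1/n$ and $d_n=2^{\lceil\log_2n\rceil}$. Then (U1)–(U6) all hold.

With probability tending to $1$, the observations with $\kappa_i=k$ have distinct indices $J_i$. Define $s\in\mathcal S$ by $s_{J_i}=2^{-J_i}$ when $\kappa_i=k$ and $Y_i>1$, with all other coordinates zero. Passing from $B(0,h_K)$ to $B(s,h_K)$ removes exactly those observations of the ball that have $\kappa_i=k$ and $Y_i>1$. They form asymptotically a quarter of the ball, and $Z_{1/2}=0$ for each of them.

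The signs are independent of $s$, so the slope correction tends to $0$. Hence $f_n(\tfrac12|s)\to\tfrac43f(\tfrac12)$ in probability, and even uniform consistency fails.

## CONCLUSION

Under (A1), the rescaled Lynden-Bell weights are conditional probabilities, and estimating $G$ costs nothing in Bernstein's inequality. With (A2)–(A4) and the corrected (U8), the three rates of [2] follow, in the almost complete sense, from this inequality and the normal equations.

## APPENDIX

**Proof of Lemma 3.3.** Given the pairs $(X_i,Y_i)$, the vector $(T_1,\dots,T_n)$ has law $G^{\otimes n}$ conditioned on $\{T_i\le Y_i\text{ for all }i\}$. Under $G^{\otimes n}$ there are no ties, and the ranks are uniform and independent of the ordered values $t_1>\dots>t_n$. So, given $\mathcal G$, all assignments of these values to the indices that respect $T_i\le Y_i$ are equally likely.

Assign $t_1,t_2,\dots$ in this order. At step $k$, the $k-1$ indices already used all satisfy $Y_i\ge t_k$. The number of available indices is therefore
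$$\#\{i:Y_i\ge t_k\}-(k-1)=nC_n(t_k),$$
whatever the earlier choices were. Hence a uniform assignment is obtained by choosing uniformly at each step. We have $T_i\le a$ exactly when $i$ is passed over at every step with $a<t_k\le Y_i$. The probability of this is $w_i$.

Now put $\xi_i=1_{\{T_i\le a\}}\varphi(X_i,Y_i)$. These variables are i.i.d., with $|\xi_i|\le M$, $\mathbf E\xi_i=\nu(\varphi)$ and $\mathbf E\xi_i^2\le v$. We have just shown that
$$n\,\nu_n(\varphi)=\mathbf E\Big(\sum_i\xi_i\ \Big|\ \mathcal G\Big).$$
Let $0<\lambda\le1/M$. Jensen's inequality, and the bound $e^t\le1+t+t^2$ for $|t|\le1$, give
$$\mathbf Ee^{\pm\lambda n(\nu_n-\nu)(\varphi)}\le\Big(\mathbf Ee^{\pm\lambda(\xi_1-\nu(\varphi))}\Big)^n\le e^{n\lambda^2v}.$$
By Markov's inequality, $|(\nu_n-\nu)(\varphi)|$ exceeds $\lambda v+u/(n\lambda)$ with probability at most $2e^{-u}$. The choice $\lambda=\min\big(1/M,\sqrt{u/(nv)}\big)$ gives (6). □

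**Proof of Lemma 3.4.** i) Apply (H2) at one fixed sample size. Since $h_K\to0$, this gives a fixed $\eta>0$ such that, for large $n$, (3) holds with $x_1=x$, $x_2\in B(x,h_K)$, $y_1\in I$ and $|y_2-y_1|\le\eta$. For $y\in I$,
$$1\ge\int_{y-\eta}^{y+\eta}f(t|x)\,dt\ge2\eta\big(f(y|x)-C\eta^{b_2}\big),$$
so $f(y|x)\le C$. For $x'\in B(x,h_K)$,
$$\big|\mathbb E(Z_y\mid X=x')-f(y|x)\big|\le\int H(t)\,\big|f(y-h_Ht|x')-f(y|x)\big|\,dt .$$
By (H5), the range where (3) applies contributes at most $CB_n$. Under the second alternative of (A2), this range is the whole line. Under the first, the range $|t|>\eta/h_H$ contributes at most
$$h_H^{-1}\sup_{|t|>\eta/h_H}H(t)+C\int_{|t|>\eta/h_H}H(t)\,dt\le Ch_H^{b_2}.$$
Finally, $\|K_xV_x\|\le C1_{B(x,h_K)}(X)$ by (H3) and (H4). Conditioning on $X$ and using (1) gives i).

ii) Put $R=d(X,x)/h_K$. Let $K^\circ=1_{[0,1]}$ if $K(1)>0$, and $K^\circ=K$ otherwise. Then $cK^\circ\le K\le CK^\circ$ on $[0,\infty)$. By (1), for every $t\in\mathbb R^2$,
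$$\nu\big(K_x(t'V_x)^2\big)\ge c\,t'At,\qquad A=\mathbf E\big(K^\circ(R)V_xV_x'\big).$$
Fubini's theorem gives $\Lambda_n(x)\Phi_x(h_K)=\mathbf E(R^2K(R))$. So, by (A3) and (H3), both diagonal entries of $A$ are at least $c\,\Phi_x(h_K)$. It remains to show that the off-diagonal entry $\mathbf E(K^\circ(R)\rho_x)$ is $o(\Phi_x(h_K))$.

If $K(1)>0$, this is immediate from (4) and (H3). If $K(1)=0$, the same hypotheses give $\mathbf E(1_{\{R\le s\}}\rho_x)=o(\Phi_x(h_K))$ for each fixed $s\in(0,1]$. For any $\epsilon>0$, the continuous function $K$ is uniformly within $\epsilon$ of a finite linear combination of such indicators $1_{[0,s]}$. Thus $|\mathbf E(K(R)\rho_x)|\le(M_2\epsilon+o(1))\Phi_x(h_K)$, as required. □

**Proof of Lemma 3.5.** Let $\varphi=K_x\rho_x^kZ_y^l$. Then $|\varphi|\le CK_xZ_y^l\le C/h_H$. By (1) and Lemma 3.4 i), $\nu(K_xZ_y^l)\le C\Phi_x(h_K)$, so $\nu(\varphi^2)\le C\Phi_x(h_K)/h_H$.

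Apply (6) for every $k,l$ and every $y$ in a grid of $I$ with mesh $n^{-2}$. Outside an event of probability $Cn^2e^{-u}$, all these functions satisfy
$$|(\nu_n-\nu)(\varphi)|\le C\sqrt{\frac{\Phi_x(h_K)\,u}{nh_H}}+\frac{Cu}{nh_H}.$$
Since $H$ is Lipschitz and $nh_H\ge u\ge1$, moving $y$ to the nearest grid point changes $\varphi$ by at most $C/(nh_H)^2\le Cu/(nh_H)$. So the bound holds for all $y\in I$. Its first term dominates because $u\le nh_H\Phi_x(h_K)$. □

**Proof of Lemma 4.3.** Put $u=\ln d_n+4\ln n$ and $\varepsilon_n^2=u/(nh_H\Phi(h_K))$. Convergence of the series in (U5) forces $\ln n=O(\ln d_n)$. Hence $u=O(\ln d_n)$ and $\varepsilon_n\to0$. By (U1), $\Phi(r)\le Cr$ near $0$, so
$$z_n\le Cu/n=Ch_H\Phi(h_K)\varepsilon_n^2=o(h_K).$$

For each centre $x_m$, define
$$q_m=\frac{z_n}{h_K}1_{\{d(X,x_m)\le h_K+z_n\}}+K(1)\,1_{\{|d(X,x_m)-h_K|\le z_n\}}.$$
We claim that, for $x\in\mathcal S\cap B(x_m,z_n)$ and all $k,l,y$,
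$$\big|K_x\rho_x^kZ_y^l-K_{x_m}\rho_{x_m}^kZ_y^l\big|\le Cq_m/h_H.\tag{7}$$
Both terms vanish when $d(X,x_m)>h_K+z_n$. Otherwise, by (U3), $\rho_x$ and $\rho_{x_m}$ are bounded and differ by at most $Cz_n/h_K$. On $[0,\infty)$, the kernel $K$ is a Lipschitz function plus $K(1)1_{[0,1]}$, so $|K_x-K_{x_m}|\le Cq_m$. Since $Z_y^l\le C/h_H$, (7) follows.

Next, $0\le q_m\le C$ and $\nu(q_m)\le Cu/n$. Indeed, if $K(1)=0$, then $\nu(q_m)\le z_n\Phi_{x_m}(2h_K)/h_K\le Cz_n$. If $K(1)>0$, the ball $B(x_m,h_K)$ contributes at most $Cz_n$ through the first term, and the shell contributes $O(\ln n/n)$ by (A4).

For each $m$, apply Lemma 3.5 at $x_m$ and (6) to $q_m$. Outside an event of probability $Cd_nn^2e^{-u}=Cn^{-2}$, we get $D_n(x_m)\le C\varepsilon_n$ and $\nu_n(q_m)\le Cu/n$ for all $m$. By (7) and (U1),
$$\sup_{x\in\mathcal S}D_n(x)\le C\max_m\left(D_n(x_m)+\frac{\nu_n(q_m)+\nu(q_m)}{h_H\Phi(h_K)}\right)\le C(\varepsilon_n+\varepsilon_n^2)\le C\varepsilon_n.\qquad\square$$
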